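# Optimal Order Determination in Functional Mixture Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far a mixture of functional linear regressions must be from every $q$-component model before $n$ observations can reveal that more than $q$ components are needed. The coefficient functions lie in a known ball of a reproducing kernel Hilbert space, the error density is known and smooth, and the predictor has regular finite-dimensional projections, as a Gaussian process does. No lower bound is placed on the mixing probabilities or on the distances between components. Suppose that the operator formed from the reproducing and covariance kernels has eigenvalues of order $j^{-2r}$, with $r>1/2$. We show that the minimax separation in total variation is $n^{-2r/(4r+1)}$ for each fixed $q\ge2$, and $n^{-1/2}$ for $q=1$. Both are polynomially smaller than the estimation error $n^{-r/(2r+1)}$. We construct a strongly consistent order estimator that attains the rate for every fixed $q\ge2$, with no logarithmic loss. It does not use $r$, the law of the predictor, or a bound on the order. For Gaussian predictors and known $r$, we also give a polynomial-time test with the same rate.

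*Key words and phrases:* Functional data, minimax testing, mixture regression, model order, reproducing kernel Hilbert space.

## 1. Introduction

When a clinical outcome is regressed on an image or a curve, the relationship may differ between unobserved subtypes of patients. The number of subtypes is then often the main finding of the study. To interpret it, one needs to know that it is not too large, and also how much heterogeneity could have been missed.

For mixtures with finite-dimensional parameters, the order can be estimated consistently from moment matrices (Lindsay (1989); Dacunha-Castelle and Gassiat (1997)) or by penalized likelihood (Keribin (2000); Gassiat and van Handel (2013)). These results concern a fixed mixture. Uniform results are more recent. Gassiat and Naulet (2026) give minimax error rates for the order of a Gaussian location mixture in $\mathbb R^d$, under lower bounds on the weights and on the distances between atoms. Their required sample size grows linearly with $d$.

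Mixtures of regressions with a functional predictor were studied by Yao, Fu and Lee (2011). Wang, Liu and Zhu (2023) placed them in the reproducing kernel Hilbert space (RKHS) framework of Cai and Yuan (2012). For a fixed order, they report the squared Hellinger rate $n^{-2r/(2r+1)}$. They also report strong consistency of an order estimator whose penalty per observation is of order $n^{-2r/(2r+1)}\log n$. This penalty ties the choice of the order to the accuracy of estimation. Whether the order can be resolved more finely has, to our knowledge, remained open.

Let $X$ be a centered random function on a compact set $I$, with covariance $C$ and $E\|X\|_{L^2}^2<\infty$. Let $\mathcal F$ be an RKHS with continuous kernel $K$, and let $\Theta=\{\beta\in\mathcal F:\|\beta\|_K\le R\}$. We observe $n$ independent copies $(Y_i,X_i)$ of $(Y,X)$, where $Y$ has conditional density
$$
f_G(y|x)=\int f_0(y-\langle x,\beta\rangle)\,dG(\beta),\qquad \langle x,\beta\rangle=\int_I x(t)\beta(t)\,dt. \tag{1.1}
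$$
The mixing distribution $G$ belongs to the set $\mathcal G$ of all probability measures on $\Theta$. Its order $q^*(G)\le\infty$ is the size of its support. Let $\mathcal A_q$ be the set of probability measures on $\mathcal F$ carried by at most $q$ points, and let $\mathcal G_q=\mathcal G\cap\mathcal A_q$. The need for more than $q$ components is measured by
$$
\Delta_q(G)=\inf_{G'\in\mathcal A_q}D(G,G'),\qquad D(G,G')=E_X\int|f_G(y|X)-f_{G'}(y|X)|\,dy. \tag{1.2}
$$
We ask three questions:

(a) How large must $\Delta_q(G)$ be for the data to show that $q^*(G)>q$?

(b) Can one consistent estimator reach this limit without knowing the smoothness?

(c) Can the limit be reached in polynomial time?

Our answers require eigenvalue decay with $r>1/2$, regular projections of $X$, and a smooth $f_0$. These conditions are stated as B1–B3 below. Constants may depend on $q$.

(i) With $R$ and $f_0$ known, the answer to (a) is $n^{-1/2}$ for $q=1$ and $n^{-2r/(4r+1)}$ for each fixed $q\ge2$. The null hypothesis includes colliding components and vanishing weights. The alternative includes continuous mixing distributions.

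(ii) In the same setting, a single strongly consistent estimator attains the rate for all fixed $q\ge2$, with error probabilities $O(n^{-2})$. It uses neither $r$ nor the law of $X$.

(iii) For normal errors and bounded sub-Gaussian predictors, these results also hold in Hellinger distance. For $q\ge2$, the order is then resolved at squared distance $n^{-4r/(4r+1)}$, compared with $n^{-2r/(2r+1)}$ for estimation.

(iv) For Gaussian predictors, known $r$ and fixed $q\ge2$, a polynomial-time test attains the rate without using $f_0$ or $C$.

The exponent $2r/(4r+1)$ is familiar from testing whether a single function vanishes (Ingster and Suslina (2003); Hilgert, Mas and Verzelen (2013)). There it comes from a chi-squared statistic in dimension $n^{2/(4r+1)}$, and adaptation costs an iterated logarithm (Spokoiny (1996)). Our null hypothesis is infinite-dimensional, nonconvex and singular. The relevant dimension turns out to be $n^{1/(4r+1)}$, and adaptation costs only a constant.

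Section 2 states the results and describes the procedures. Section 3 discusses their scope. All proofs are in the appendix.

## 2. Methodology

### 2.1. Optimal rate of separation

Put $\xi=\int_IK(\cdot,s)X(s)\,ds$, so that $\langle X,\beta\rangle=\langle\xi,\beta\rangle_K$. The operator $T=E(\xi\otimes\xi)$ on $\mathcal F$ has the same nonzero eigenvalues as $K^{1/2}CK^{1/2}$. We write $|\beta|=(E\langle X,\beta\rangle^2)^{1/2}$ for the prediction norm, and also use $|\cdot|$ for Euclidean norms.

**B1.** $T$ is injective, and its ordered eigenvalues satisfy $\rho_j\asymp j^{-2r}$, with $r>1/2$.

**B2.** For each $k\ge1$ there is a constant $\kappa_k$ with the following property. If $\beta_1,\dots,\beta_k\in\mathcal F$ are orthonormal for $|\cdot|$, then $Z=(\langle X,\beta_j\rangle)_{j\le k}$ satisfies $E|Z_1|^k\le\kappa_k$. Moreover, $Z$ has a density that is at most $\kappa_k$ everywhere and at least $1/\kappa_k$ on $\{|z|\le1/\kappa_k\}$.

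**B3.** The density $f_0$ is positive and infinitely differentiable, has mean zero, and has moments of all orders. For every $j\ge0$, the function $H_j(y)=\sup_{|a|\le1}|f_0^{(j)}(y-a)|/f_0(y)$ has moments of all orders under $f_0$.

Injectivity makes the coefficient functions identifiable. Condition B2 holds whenever the projections of $X$ are log-concave (Lovász and Vempala (2007), Section 5). Examples are Gaussian processes and processes with independent uniform or Laplace scores. Normal and logistic densities satisfy B3.

The minimax error of testing the order at separation $\delta$ is
$$
\mathcal E_{n,q}(\delta)=\inf_\phi\Big\{\sup_{G\in\mathcal G_q}E_G\phi+\sup_{G\in\mathcal G:\ \Delta_q(G)\ge\delta}E_G(1-\phi)\Big\}, \tag{2.1}
$$
where $\phi$ ranges over all tests. Define
$$
\varepsilon_n=n^{-2r/(4r+1)},\qquad \varepsilon_{n,1}=n^{-1/2},\qquad \varepsilon_{n,q}=\varepsilon_n\quad(q\ge2).
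$$

#### Minimax lower bound

**Theorem 1.** *Assume B1–B3. For each fixed $q\ge1$,*
$$
\lim_{a\to0}\liminf_{n\to\infty}\mathcal E_{n,q}(a\varepsilon_{n,q})=1 .
$$
*This holds even if the test may use the law of $X$, and the alternatives have exactly $q+1$ components, each of weight at least $1/(3q)$.*

For $q\ge2$, the proof compares two nearby atoms with three nearby atoms, placed in random directions. Hiding a component in a random direction is a standard device for Gaussian mixtures; see Gassiat and Naulet (2026). Here the argument covers every predictor law and error density allowed by B1–B3.

#### Minimax upper bound

We take the smallest order in a confidence set for $G$, following Donoho (1988). The set is defined by finitely many test functions, as in Yatracos (1985). These separate convex sets of distributions, as in Le Cam (1973) and Birgé (1983). What is new is the choice of the convex sets.

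Let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Define $\hat T=n_1^{-1}\sum_{i\le n_1}\xi_i\otimes\xi_i$ and $\|\beta\|_n^2=\langle\hat T\beta,\beta\rangle_K$. For all $q,l\in\{1,\dots,n\}$, put $\varepsilon=2^{-l}$ and proceed as follows.

*Step 1.* Let $E_\varepsilon$ be the span of the eigenfunctions of $\hat T$ with eigenvalue at least $2\varepsilon$. Let $\mathcal N_\varepsilon$ be a maximal $\sqrt\varepsilon$-separated subset of $\Theta\cap E_\varepsilon$ for $\|\cdot\|_n$.

*Step 2.* For each space $V$ spanned by at most $q$ points of $\mathcal N_\varepsilon$, let $\Pi_V$ be the $\|\cdot\|_n$-orthogonal projection onto $V$. For $F\in\mathcal G$, define
$$
S_V(F)=\Big(\int\|\beta-\Pi_V\beta\|_n^2\,dF,\ \ \Big\{\int(\Pi_V\beta)^\alpha\,dF\Big\}_{1\le|\alpha|\le4q}\Big),
$$
where monomials are taken in a $\|\cdot\|_n$-orthonormal basis of $V$. Partition the range of $S_V$ by a grid of cubes of side $\varepsilon$. A nonempty preimage of a cube, for any $V$, is called a *cell*. Cells are convex, and there are finitely many.

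*Step 3.* For a vector $\psi=(\psi_i)_{i>n_1}$ of measurable functions from $\mathbb R$ to $[-1,1]$, put
$$
\hat L_\psi=\frac1{n_2}\sum_{i>n_1}\psi_i(Y_i),\qquad L_\psi(F)=\frac1{n_2}\sum_{i>n_1}\int\psi_i(y)f_F(y|X_i)\,dy .
$$
For each ordered pair of cells $(\mathcal C,\mathcal C')$, use the predictors alone to choose a $\psi$ that maximizes, to within $\varepsilon$, the margin
$$
\inf\{L_\psi(F)-L_\psi(F'):F\in\mathcal C,\ F'\in\mathcal C'\}.
$$
Let $\Psi_{q,l}$ be the resulting list and $N_{q,l}$ its length. Put $t_{q,l}=\{2n_2^{-1}\log(2n^4N_{q,l})\}^{1/2}$.

With all selections taken measurable, define
$$
\hat{\mathcal G}=\{F\in\mathcal G:|\hat L_\psi-L_\psi(F)|\le t_{q,l}\text{ for all }q,l\text{ and }\psi\in\Psi_{q,l}\},\qquad
\hat q_n=\inf_{F\in\hat{\mathcal G}}q^*(F). \tag{2.2}
$$
Apart from the data, $\hat q_n$ depends only on $K$, $R$ and $f_0$.

**Theorem 2.** *(a) For every law of $X$ and every $G\in\mathcal G$, we have $P_G\{\hat q_n>q^*(G)\}\le n^{-2}$.*

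*(b) Assume B1–B3. For each fixed $q\ge1$ there is a constant $A_q$ such that, for all $n\ge2$,*
$$
\sup_{G\in\mathcal G:\ \Delta_q(G)\ge A_q\varepsilon_n}P_G(\hat q_n\le q)\le A_qn^{-2}.
$$

*(c) Assume B1–B3. For each fixed $q\ge1$, we have $\lim_{A\to\infty}\limsup_{n\to\infty}\mathcal E_{n,q}(A\varepsilon_{n,q})=0$.*

Theorems 1 and 2 show that $\varepsilon_{n,q}$ is the minimax separation rate. For $q=1$, part (c) uses a separate test based on the residual variance.

The rate has the following explanation. Moving the coefficient functions by $h$ changes the density by an amount of order $h$. Lemma 2 shows that the first-order part of this change can be reproduced by moving the atoms of a $q$-component approximation, however close or light those atoms are. It is therefore enough to locate the coefficient functions to accuracy $\sqrt\varepsilon$. If $N(h)$ is the covering number of $\Theta$ in the prediction norm, the equation $n\varepsilon^2\asymp\log N(\varepsilon)$ for estimation is replaced by
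$$
n\varepsilon^2\asymp\log N(\sqrt\varepsilon)\asymp\varepsilon^{-1/(2r)} .
$$

Let $\mathcal R(G,G')=E_X\int(f_G^{1/2}-f_{G'}^{1/2})^2dy$ be the squared Hellinger loss used by Wang, Liu and Zhu (2023).

**Corollary 1.** *Assume B1–B2, and let $f_0$ be a centered normal density. Suppose that $\|X\|_{L^2}$ is bounded, and that for some $c>0$ we have $E\exp(c\langle X,\beta\rangle^2)\le2$ whenever $|\beta|\le1$. Then Theorems 1 and 2 remain true with $\Delta_q(G)$ replaced by $\inf_{G'\in\mathcal A_q}\mathcal R(G,G')^{1/2}$.*

Predictors with independent uniform scores satisfy the extra conditions on $X$.

#### Consistent order estimation

**Theorem 3.** *Assume B1–B3. If $G\in\mathcal G$ has finite order, then $\hat q_n=q^*(G)$ for all large $n$, almost surely.*

Thus strong consistency, with no prior bound on the order, is compatible with the exact minimax rate for every fixed $q\ge2$.

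### 2.2. The testing algorithm

The estimator (2.2) involves exponentially many cells. For Gaussian $X$, a single subspace suffices. We find it from the principal Hessian directions of Li (1992), and then fit moments within it. Doss et al. (2023) use a similar two-stage scheme to estimate Gaussian location mixtures.

Fix $q\ge2$ and a tuning constant $A_0$. Split the sample into three equal parts. Arrange the second and third parts in disjoint pairs $(Y,X),(Y',X')$.

*Step 1.* From the first part, compute $\hat T$, the space $E_{\varepsilon_n}$, and a $\|\cdot\|_n$-orthonormal basis $\hat e_1,\dots,\hat e_d$ of that space. Accept $q^*\le q$ if $d<q$. Otherwise put $W=(\langle X,\hat e_j\rangle)_{j\le d}$, and define $W'$ in the same way.

*Step 2.* From the second part, compute the average $\hat\Sigma$ of $Y^2(WW^\top-W'W'^\top)/2$. Let the columns of $\hat V$ be orthonormal eigenvectors for its $q$ largest eigenvalues. Let $\hat\tau$ be the sum of the other eigenvalues.

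*Step 3.* From the third part, compute the average $\hat m_\alpha$ of
$$
\operatorname{Re}\big[Y^{|\alpha|}\{\hat V^\top(W+\mathrm iW')\}^\alpha\big]/|\alpha|!,\qquad 1\le|\alpha|\le4q .
$$

*Step 4.* Let $\hat\mu$ be the minimum of $\max_\alpha|\hat m_\alpha-\int u^\alpha d\nu(u)|$ over probability measures $\nu$ on $[-A_0,A_0]^q$ carried by at most $q$ points, with coordinates and weights that are multiples of $1/n$. Reject $q^*\le q$ if $\hat\tau+\hat\mu>A_0\varepsilon_n$.

Given the Gram matrix $(\langle\xi_i,\xi_j\rangle_K)$, this requires two eigendecompositions and $n^{O(q^2)}$ arithmetic operations.

**Theorem 4.** *Assume B1 and B3, and let $X$ be Gaussian. Fix $q\ge2$ and $\zeta>0$. For every sufficiently large $A_0$ there is an $A$ such that, for all large $n$, this test has both error probabilities in (2.1) at most $\zeta$ when $\delta=A\varepsilon_n$.*

The required size of $A_0$ depends only on $q$, $\zeta$, $R$, the constants in B1, and upper bounds on the moments of $f_0$.

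## 3. Conclusion

Under B1–B3, with $R$ and $f_0$ known, the presence of heterogeneity can be detected at the parametric rate. The need for more than $q\ge2$ components can be detected at the rate $n^{-2r/(4r+1)}$, and no faster. Both tasks are polynomially easier than estimating the model.

We have not determined how the constants depend on $q$. We also do not know whether the rate for $q\ge2$ can be attained in polynomial time for every predictor satisfying B2.

## Appendix: Technical Lemmas and Proofs of Theorems

### A1. Technical Lemmas

Assume B1–B3 throughout. Call a measure or random element *bounded* if it is carried by $\{|\beta|\le L\}$ for a constant $L$. Members of $\mathcal G$ are bounded. Subspaces $U\subset\mathcal F$ have dimension at most a constant, and polynomials have degree at most a constant. The symbols $\lesssim$ and $\asymp$ hide factors that depend only on these constants, on $q$, $R$ and $f_0$, and on the constants in B1–B2.

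Let $P_U$ be the $|\cdot|$-orthogonal projection onto $U$. We identify $U$ with a Euclidean space through an orthonormal basis, and write $\langle X,\theta\rangle=\theta^\top Z_U$ for $\theta\in U$. Let $\|p\|$ be the Euclidean norm of the coefficients of a polynomial $p$. By B2 and the equivalence of norms in finite dimension, for each fixed $k$,
$$
\|p\|\lesssim E|p(Z_U)|\le\|p(Z_U)\|_{L^k}\lesssim\|p\|. \tag{A.1}
$$
By Hölder's inequality, for bounded $\theta$ and $b$,
$$
\big\|\langle X,\theta+b\rangle^m-\langle X,\theta\rangle^m-m\langle X,\theta\rangle^{m-1}\langle X,b\rangle\big\|_{L^4}\lesssim|b|^2 . \tag{A.2}
$$
For probability measures $G$ and $G'$, put
$$
Q_m(x)=\int\langle x,\beta\rangle^m\,d(G-G'),\qquad \mu_s(G,G')=\max_{1\le m\le s}\|Q_m(X)\|_{L^4}.
$$
If both are carried by $U$, then (A.1) gives $\mu_s(G,G')\asymp\max_{|\alpha|\le s}|\int\theta^\alpha d(G-G')|$.

Let $e_j$ be the eigenfunctions of $T$, scaled so that $|e_j|=1$ and $\|e_j\|_K=\rho_j^{-1/2}$. Since $\|\xi\|_K^2=\sum_j\rho_j\langle X,e_j\rangle^2$ and $\sum_j\rho_j<\infty$, all moments of $\|\xi\|_K$ are finite.

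We will use strictly positive Schwartz functions $\chi$ whose Fourier transform is supported in a prescribed ball about zero. To obtain one, convolve $|\hat\varphi|^2$ with a normal density, where $\varphi\ne0$ is smooth with small support. Fix $\omega>0$ such that $|\hat f_0|\ge1/2$ on $[-\omega,\omega]$.

The first lemma compares densities with moments. Its interpolation step is classical and was used for mixtures by Wu and Yang (2020). Doss et al. (2023) give a dimension-free comparison for finite Gaussian location mixtures.

**Lemma 1.** *Let $G\in\mathcal G$, and let $G'\in\mathcal A_q$ be bounded.*

*(a) $D(G,G')\lesssim\mu_{2q}(G,G')$.*

*(b) If $U$ contains the atoms of $G'$, then for each fixed $s\ge2$,*
$$
\int|\beta-P_U\beta|^2dG+\mu_s(P_UG,G')\lesssim D(G,G').
$$

**Proof.** Let $\nu$ and $\nu'$ be finite positive measures on $[-A,A]$, with $\nu'$ carried by points $a_1,\dots,a_q$ of this interval. Put $N_j(u)=\prod_{i=1}^j(u-a_{\lceil i/2\rceil})$. For a smooth function $g$ with values in a Banach space, Newton's interpolation formula gives
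$$
g(u)=\sum_{j<2q}g_jN_j(u)+g_{2q}(u)N_{2q}(u).
$$
Here $g_j$ is a divided difference, with norm at most $\sup_{|u|\le A}\|g^{(j)}(u)\|$. Since $N_{2q}$ is nonnegative and vanishes on the support of $\nu'$,
$$
\Big\|\int g\,d(\nu-\nu')\Big\|\le\sum_{j=0}^{2q}\sup_{|u|\le A}\|g^{(j)}(u)\|\,\Big|\int N_j\,d(\nu-\nu')\Big|. \tag{A.3}
$$

Now fix $x$, and let $\nu$ and $\nu'$ be the laws of $\langle x,\beta\rangle$ under $G$ and $G'$. Take $A=A(x)=\max(R\|\xi\|_K,|a_1|,\dots,|a_q|)$. Each moment of $A(X)$ is bounded by a constant, and
$$
\Big|\int N_j\,d(\nu-\nu')\Big|\lesssim\{1+A(x)\}^{2q}\sum_{m\le2q}|Q_m(x)|. \tag{A.4}
$$
The map $g(u)=f_0(\cdot-u)$ into $L^1(\mathbb R)$ has bounded derivatives. Part (a) follows from (A.3), (A.4) and the Cauchy–Schwarz inequality.

For (b), take $\chi$ with Fourier transform supported in $[-\omega,\omega]$. For a polynomial $p$, Fourier inversion gives
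$$
\Big|\int p\chi\,d(\nu-\nu')\Big|\lesssim\|p\|\sup_{|t|\le\omega}|\hat\nu(t)-\hat\nu'(t)|\lesssim\|p\|\,\|f_G(\cdot|x)-f_{G'}(\cdot|x)\|_1 .
$$
Apply (A.3) to the measures $\chi\nu$ and $\chi\nu'$, with $g(u)=u^m/\chi(u)$. For every $M$ there is then a constant $c_M$ such that
$$
\sum_{m\le s}|Q_m(x)|\le c_M\|f_G(\cdot|x)-f_{G'}(\cdot|x)\|_1\qquad\text{if }A(x)\le M. \tag{A.5}
$$

Write $\theta=P_U\beta$, $b=\beta-\theta$ and $\tau=\int|b|^2dG$. Let $U'$ be the span of the vectors $\int\theta^\alpha b\,dG$, $|\alpha|<s$. It is orthogonal to $U$ and has bounded dimension. The expression
$$
p_m=\int\langle X,\theta\rangle^m\,d(G-G')+m\int\langle X,\theta\rangle^{m-1}\langle X,b\rangle\,dG
$$
is a polynomial in $(Z_U,Z_{U'})$, and (A.2) gives $\|Q_m-p_m\|_{L^4}\lesssim\tau$. Put
$$
J=\tau+\sum_{m\le s}\|p_m\|,\qquad \Lambda=\sum_{m\le s}E|Q_m(X)|.
$$
The coefficients of $p_m$ that do not involve $Z_{U'}$ are the moment differences of $P_UG$ and $G'$, up to multinomial factors. It therefore suffices to show that $J\lesssim D(G,G')$. By (A.1), $J\lesssim\Lambda+\tau$.

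We next bound $\tau$. Let $k=\dim U$. If $k=0$, then $\tau=EQ_2\le\Lambda$. Otherwise, let $\Omega=\{|Z_U|\le h\}$ for a small $h>0$. The density lower bound in B2, applied on $U\oplus\operatorname{span}(b)$, gives $E1_\Omega\langle X,b\rangle^2\gtrsim h^k|b|^2$. The density upper bound gives $P(\Omega)\lesssim h^k$. On $\Omega$ we have $|p_2|\lesssim Jh(1+|Z_{U'}|)$, so Hölder's inequality gives
$$
E1_\Omega|p_2|\lesssim Jh\,P(\Omega)^{1-1/(2k)}\lesssim Jh^{k+1/2}.
$$
Since $Q_2=p_2+\int\langle X,b\rangle^2dG$, we obtain $\tau\lesssim h^{-k}\Lambda+h^{1/2}J$. Taking $h$ to be a small constant yields $J\lesssim\Lambda$.

Finally, $\|Q_m\|_{L^2}\lesssim J$. Hence (A.5) gives
$$
J\lesssim\Lambda\lesssim c_MD(G,G')+J\,P\{A(X)>M\}^{1/2}.
$$
For a large constant $M$, the last term can be absorbed into the left side. ∎

The next lemma is the source of the improved rate. A perturbation of size $\sqrt\delta$ costs only $O(\delta)$ in the quality of a $q$-component approximation.

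**Lemma 2.** *Fix $s\ge1$ and $\eta\in(0,1]$. Let $(\theta,b)$ be a bounded random pair in $U\times\mathcal F$ with $E\|b\|_K<\infty$. Let $G_0=\sum_{k\le q}\pi_k\delta_{\theta_k}$ be a bounded probability measure on $U$. Suppose that, for some $\delta>0$,*
$$
E|b|^2\le\delta,\qquad \mu_{2s}(\operatorname{law}(\theta),G_0)\le\delta .
$$
*Then there are $b_1,\dots,b_q\in\mathcal F$ with $|b_k|\le\eta$ and $\sum_k\pi_k|b_k|^2\le\delta$ such that*
$$
\mu_s\Big(\operatorname{law}(\theta+b),\sum_k\pi_k\delta_{\theta_k+b_k}\Big)\lesssim\delta/\eta .
$$
*If $b\in U$ almost surely, then every $b_k$ belongs to $U$.*

**Proof.** Let $\Phi(\theta)$ be the vector of monomials of degree less than $s$, and let $\Phi_k=\Phi(\theta_k)$. By the moment assumption, there is a $\lambda\asymp\delta$ such that
$$
E\,\Phi(\theta)\Phi(\theta)^\top\preceq M_\lambda:=\sum_k\pi_k\Phi_k\Phi_k^\top+\lambda I .
$$
Consider the finite-rank operator $\Gamma=E\{b\,\Phi(\theta)^\top\}$, with the norm $|\cdot|$ on its range. For a unit vector $e$ in the range, let $b_e$ be the coordinate of $b$ along $e$, and put $w=\Gamma^*e=E\{b_e\Phi(\theta)\}$. The Cauchy–Schwarz inequality gives $(w^\top v)^2\le Eb_e^2\cdot v^\top M_\lambda v$ for all $v$. Thus $w^\top M_\lambda^{-1}w\le Eb_e^2$. Summing over an orthonormal basis of the range gives
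$$
\|\Gamma M_\lambda^{-1/2}\|_{HS}^2\le\delta .
$$

Define $\tilde b_k=\Gamma M_\lambda^{-1}\Phi_k$. Then $\sum_k\pi_k|\tilde b_k|^2\le\delta$, and
$$
\Big\|\Gamma-\sum_k\pi_k\tilde b_k\Phi_k^\top\Big\|_{HS}=\lambda\|\Gamma M_\lambda^{-1}\|_{HS}\le(\lambda\delta)^{1/2}\lesssim\delta .
$$
Put $b_k=\tilde b_k1\{|\tilde b_k|\le\eta\}$. Since $\sum_k\pi_k|\tilde b_k-b_k|\le\delta/\eta$,
$$
\Big|E(\theta^\alpha b)-\sum_k\pi_k\theta_k^\alpha b_k\Big|\lesssim\delta/\eta,\qquad|\alpha|<s .
$$
For $m\le s$, expand the $m$th moments of both measures as in (A.2). In $L^4$, the terms of order zero differ by at most $\delta$. The terms of order one differ by $O(\delta/\eta)$, by the last display and B2. Both remainders are $O(\delta)$. ∎

The following lemma is a quantitative form of the rank criterion of Lindsay (1989). It allows the approximating atoms to be arbitrarily large.

**Lemma 3.** *Let $G\in\mathcal G$ be carried by $U$, and let $\mathcal P$ be a $(q+1)$-dimensional space of polynomials on $U$. Then*
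$$
\Delta_q(G)\gtrsim\min\Big\{\int p^2dG:\ p\in\mathcal P,\ \|p\|=1\Big\}.
$$

**Proof.** Let $G'\in\mathcal A_q$, and let $U_1$ be the span of $U$ and the atoms of $G'$. By dimension counting, some $p\in\mathcal P$ with $\|p\|=1$ satisfies $p(P_U\beta)=0$ at all these atoms.

Let $\hat G$ and $\hat G'$ be the characteristic functions on $U_1$. Since $\int e^{\mathrm i\omega y}f_G(y|X)\,dy=\hat f_0(\omega)\hat G(\omega Z_{U_1})$, we have
$$
E|(\hat G-\hat G')(\omega Z_{U_1})|\le2D(G,G').
$$
By B2, it follows that $\int_{|z|\le c}|\hat G-\hat G'|\,dz\lesssim D(G,G')$ for a constant $c>0$. Take $\chi$ on $U_1$ with Fourier transform supported in this ball. It is bounded below on the support of $G$, so Fourier inversion gives
$$
\int p^2dG\lesssim\int(p\circ P_U)^2\chi\,d(G-G')\lesssim D(G,G').\qquad∎
$$

For cells, write $D(\mathcal C,\mathcal C')=\inf\{D(F,F'):F\in\mathcal C,\ F'\in\mathcal C'\}$.

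**Lemma 4.** *Suppose that $\|\hat T-T\|\le\varepsilon\le1$. For all $G\in\mathcal G$ and $G'\in\mathcal G_q$, there are cells $\mathcal C\ni G$ and $\mathcal C'\ni G'$, built with parameters $q$ and $\varepsilon$, such that*
$$
\Delta_q(G)\lesssim\varepsilon+D(\mathcal C,\mathcal C').
$$

**Proof.** We have $\big||\beta|^2-\|\beta\|_n^2\big|\le\varepsilon\|\beta\|_K^2$. Let $\beta_E$ be the $K$-orthogonal projection of $\beta$ onto $E_\varepsilon$. For $v\in E_\varepsilon$ and $\beta\in\Theta$, it follows that
$$
\tfrac12\|v\|_n^2\le|v|^2\le\tfrac32\|v\|_n^2,\qquad\|\beta-\beta_E\|_n^2\vee|\beta-\beta_E|^2\le3R^2\varepsilon . \tag{A.6}
$$
Hence $|\beta-v|^2+\varepsilon\asymp\|\beta-v\|_n^2+\varepsilon$.

For each atom $\beta$ of $G'$, choose a point of $\mathcal N_\varepsilon$ within $\sqrt\varepsilon$ of $\beta_E$. Let $V$ be the span of these points, and write $\Pi=\Pi_V$. The preceding equivalence, evaluated at $v=\Pi\beta$ and also minimized over $v\in V$, gives
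$$
|\beta-\Pi\beta|^2+\varepsilon\asymp\|\beta-\Pi\beta\|_n^2+\varepsilon\asymp|\beta-P_V\beta|^2+\varepsilon,\qquad\beta\in\Theta. \tag{A.7}
$$
These quantities are $O(\varepsilon)$ at the atoms of $G'$.

Let $\mathcal C$ and $\mathcal C'$ be the cells for this $V$ that contain $G$ and $G'$. Take any $F\in\mathcal C$ and $F'\in\mathcal C'$, and put $\delta=\varepsilon+D(F,F')$. By the definition of a cell and (A.6)–(A.7),
$$
\mu_{4q}(\Pi F,\Pi G)+\mu_{4q}(\Pi F',\Pi G')+\int|\beta-\Pi\beta|^2dF'\lesssim\varepsilon . \tag{A.8}
$$
We apply Lemma 2 three times, with a fixed $\eta$.

First take $\beta\sim F'$, $(\theta,b)=(\Pi\beta,\beta-\Pi\beta)$, $G_0=\Pi G'$ and $s=2q$. With Lemma 1(a), this gives a bounded $G_1\in\mathcal A_q$ such that
$$
D(F',G_1)+\int|\beta-P_V\beta|^2dG_1\lesssim\varepsilon .
$$
In particular, $D(F,G_1)\lesssim\delta$. Let $U$ be the span of $V$ and the atoms of $G_1$, so that $\dim U\le2q$. By Lemma 1(b),
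$$
\int|\beta-P_U\beta|^2dF+\mu_{8q}(P_UF,G_1)\lesssim\delta . \tag{A.9}
$$
The function $|\theta-P_V\theta|^2$ is a quadratic polynomial on $U$ with bounded coefficients, and its integral under $G_1$ is $O(\varepsilon)$. Thus (A.9) implies $\int|\beta-P_V\beta|^2dF\lesssim\delta$. By (A.7), and because $F$ and $G$ share a cell,
$$
\int|\beta-\Pi\beta|^2dF+\int|\beta-\Pi\beta|^2dG\lesssim\delta . \tag{A.10}
$$

Next take $\beta\sim F$, $(\theta,b)=(P_U\beta,\Pi\beta-P_U\beta)$, $G_0=G_1$ and $s=4q$. By (A.9) and (A.10), there is a bounded $G_2\in\mathcal A_q$ on $U$ with $\mu_{4q}(\Pi F,G_2)\lesssim\delta$. By (A.8), also $\mu_{4q}(\Pi G,G_2)\lesssim\delta$.

Finally take $\beta\sim G$, $(\theta,b)=(\Pi\beta,\beta-\Pi\beta)$, $G_0=G_2$ and $s=2q$. By (A.10), there is a bounded $G_3\in\mathcal A_q$ with $\mu_{2q}(G,G_3)\lesssim\delta$. Lemma 1(a) gives $\Delta_q(G)\lesssim\delta$. Take the infimum over $F$ and $F'$. ∎

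### A2. Proof of Theorem 1

Let $\lambda>0$ be a small constant. Implicit constants do not depend on $\lambda$, and $o(\cdot)$ refers to $n\to\infty$ with $\lambda$ fixed.

*The case $q=1$.* Compare $\delta_0$ with $G=(\delta_{te_1}+\delta_{-te_1})/2$, where $t^4=\lambda/n$. Lemma 3 with affine polynomials gives $\Delta_1(G)\gtrsim t^2$. Put $Z=\langle X,e_1\rangle$. When $|tZ|\le1$, Taylor's formula gives $|f_G-f_0|\le t^2Z^2H_2f_0$. Also $P(|tZ|>1)\lesssim t^4$. Hence $n\mathcal R(G,\delta_0)\lesssim\lambda$, and the claim follows by letting $\lambda\to0$.

*The priors for $q\ge2$.* Put
$$
d=\lceil n^{1/(4r+1)}\rceil,\qquad t^4=\lambda d/n,\qquad w=1/(q-1),\qquad \gamma=R\rho_q^{1/2}.
$$
Then $t^2\asymp\sqrt\lambda\,d^{-2r}\asymp\sqrt\lambda\,\varepsilon_n$. Let $v$ and $v'$ be independent and uniform on $\{\pm d^{-1/2}\}^d$. We regard them as elements of $\operatorname{span}(e_{q+1},\dots,e_{q+d})$.

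Under both hypotheses, $G$ gives mass $w$ to each of $\gamma e_1,\dots,\gamma e_{q-2}$. The remaining mass $w$ is divided equally among
$$
tv,\ -tv\quad\text{(null)},\qquad\qquad tv,\ \ t(-v\pm\sqrt3v')/2\quad\text{(alternative)}.
$$
Since $\|tv\|_K\lesssim td^r\lesssim\lambda^{1/4}$, all atoms lie in $\Theta$ for small $\lambda$.

With probability at least $1-4/d$, we have $|v^\top v'|\le1/2$. On this event, apply Lemma 3 to the affine functions $p=p_0+\ell$ on the $q$-dimensional space $\operatorname{span}(e_1,\dots,e_{q-2},v,v')$. Under the alternative,
$$
w^{-1}\int p^2dG=\sum_{j\le q-2}\{p_0+\gamma\ell(e_j)\}^2+p_0^2+\tfrac12t^2\{\ell(v)^2+\ell(v')^2\}\gtrsim t^2\|p\|^2 .
$$
Thus $\Delta_q(G)\gtrsim\sqrt\lambda\,\varepsilon_n$. Conditioning on this event changes the prior by $o(1)$. It remains to show that the two prior mixtures of sample laws are within $O(\lambda)+o(1)$ in total variation.

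*Second-order approximation.* Let $Z=(\langle X,e_j\rangle)_{q<j\le q+d}$. Over the two or three atoms above, $\langle X,\beta\rangle$ has mean zero and second moment $t^2s$. Here $s=(v^\top Z)^2$ under the null, and $s=\{(v^\top Z)^2+(v'^\top Z)^2\}/2$ under the alternative.

Since $r>1/2$, we can choose $L=n^{c_0}$, with $c_0>0$, such that $t^2dL^2\to0$. Let $\Omega=\{|Z|^2\le dL\}$. Put $u_0=f_0''/f_0$, and let $u$ be $u_01\{|u_0|\le L\}$ minus its mean under $f_0$. By B2 and B3,
$$
P(\Omega^c)=o(1/n),\qquad\int(u-u_0)^2f_0=o(1/n).
$$
Let $f_*\ge wf_0$ be the conditional density at $t=0$, and define
$$
g_s=f_*+\tfrac12wt^21_\Omega\,s\,uf_0 .
$$
If $0\le s\le|Z|^2$ and $n$ is large, then $g_s$ is a conditional density with $g_s\ge f_*/2$. On $\Omega$, the two or three shifts are at most one in absolute value, so
$$
|f_G-g_s|\lesssim(t^3s^{3/2}H_3+t^2s|u-u_0|)f_0 .
$$
The squared Hellinger distance between $f_G$ and $g_s$, averaged over $X$, is therefore $O(t^6)+o(1/n)$. This is $o(1/n)$, because $nt^6=\lambda dt^2\to0$. Hence we may replace $f_G$ by $g_s$ under both priors.

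*The chi-squared bound.* We compare each mixture with the sample law generated by $g_{\bar s}$, where $\bar s=|Z|^2/d$. For independent draws $s$ and $\tilde s$ from the same prior,
$$
E_X\int\frac{g_sg_{\tilde s}}{g_{\bar s}}\,dy=1+t^4E_X\{\varpi(s-\bar s)(\tilde s-\bar s)\},\qquad
\varpi=\frac{w^2}4\,1_\Omega\int\frac{u^2f_0^2}{g_{\bar s}}\,dy .
$$
Here $0\le\varpi\lesssim1$. Consequently,
$$
1+\chi^2\le E\exp\big[\lambda d\,E_X\{\varpi(s-\bar s)(\tilde s-\bar s)\}\big].
$$
By Jensen's inequality, the right side for the alternative prior is at most that for the null prior. For the latter, $s-\bar s=\sum_{i\ne j}v_iv_jZ_iZ_j$.

We use the decoupling inequality of Vershynin (2018, Theorem 6.1.1 and Remark 6.1.3). It states that
$$
E\varphi\Big(\sum_{i\ne j}a_{ij}v_iv_j\Big)\le E\varphi\Big(4\sum_{i,j}a_{ij}v_iv'_j\Big)
$$
for convex $\varphi$, when $v$ has independent centered coordinates and $v'$ is an independent copy. Let $\mathsf v_1,\dots,\mathsf v_4$ be independent copies of $v$, and define the tensor $\mathsf T=E(\varpi Z^{\otimes4})$. Decoupling twice and then integrating out $\mathsf v_1$ gives
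$$
1+\chi^2\le E\exp\{16\lambda d\,\mathsf T(\mathsf v_1,\mathsf v_2,\mathsf v_3,\mathsf v_4)\}\le E\exp(128\lambda^2dS^2),
$$
where $S=|\mathsf T(\cdot,\mathsf v_2,\mathsf v_3,\mathsf v_4)|$. If $Z'$ is an independent copy of $Z$, then B2 gives
$$
ES^2=d^{-3}\|\mathsf T\|_{HS}^2\lesssim d^{-3}E(Z^\top Z')^4\lesssim d^{-3}E|Z'|^4\lesssim1/d .
$$
Also by B2, $\mathsf T$ is bounded by a constant on unit vectors. Thus $S$ is separately convex and $O(1)$-Lipschitz on $[-d^{-1/2},d^{-1/2}]^{3d}$.

A separately convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $x$ with probability at most $e^{-x^2/2}$ (Boucheron, Lugosi and Massart (2013), Theorem 6.10). Therefore $\sqrt d\,S$ is sub-Gaussian, uniformly in $d$. It follows that $\chi^2\lesssim\lambda^2$ for small $\lambda$. Both mixtures are thus within $O(\lambda)+o(1)$ of the same law, which proves the theorem. ∎

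### A3. Proof of Theorem 2

(a) Condition on all predictors. By Hoeffding's inequality, the true $G$ violates any given constraint indexed by $\Psi_{q,l}$ with probability at most $n^{-4}/N_{q,l}$. Hence $P_G(G\notin\hat{\mathcal G})\le n^{-2}$.

(b) We may take $n$ large, since small $n$ is covered by increasing $A_q$. Choose $l$ with $\varepsilon=2^{-l}\in(\varepsilon_n/2,\varepsilon_n]$. The Marcinkiewicz–Zygmund inequality in Hilbert space gives $E\|\hat T-T\|_{HS}^k=O(n^{-k/2})$ for each $k\ge2$. Since $n\varepsilon^2\asymp n^{1/(4r+1)}$, we have $\|\hat T-T\|\le\varepsilon$ with probability $1-O(n^{-2})$. Condition on a first half of the sample for which this holds.

We first count the cells. Each eigenvalue $\hat\rho_j\ge2\varepsilon$ of $\hat T$ satisfies $\rho_j\ge\varepsilon$ and $\hat\rho_j\le2\rho_j$. Thus $\dim E_\varepsilon\le d_0$ for some integer $d_0\asymp\varepsilon^{-1/(2r)}$. A volume comparison gives
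$$
\log|\mathcal N_\varepsilon|\le\sum_{j\le\dim E_\varepsilon}\log\{2(R+1)(\hat\rho_j/\varepsilon)^{1/2}\}\lesssim\sum_{j\le d_0}\{1+\log(d_0/j)\}\lesssim d_0 .
$$
For each $V$, the logarithm of the number of cells is $O(\log(1/\varepsilon))$. Therefore $\log N_{q,l}\lesssim d_0$, and $t:=t_{q,l}\lesssim\varepsilon_n$.

We next bound the margins from below. For a pair of cells, the Hahn–Banach theorem in $L^1(P_X\otimes dy)$ gives a function $\psi^*(x,y)$ with $|\psi^*|\le1$ and
$$
E_X\int\psi^*(f_F-f_{F'})\,dy\ge D(\mathcal C,\mathcal C'),\qquad F\in\mathcal C,\ F'\in\mathcal C'.
$$
The function $g(x,u)=\int\psi^*(x,y)f_0(y-u)\,dy$ is bounded by one and is $\|f_0'\|_1$-Lipschitz in $u$. Put
$$
\Xi=\sup_{\beta\in\Theta}\Big|\frac1{n_2}\sum_{i>n_1}g(X_i,\langle X_i,\beta\rangle)-Eg(X,\langle X,\beta\rangle)\Big| .
$$
Symmetrization and contraction give $E\Xi\lesssim n^{-1/2}\{1+R(E\|\xi\|_K^2)^{1/2}\}$. The bounded differences inequality gives $P(\Xi>E\Xi+t)\le e^{-n_2t^2/2}$. With probability at least $1-n^{-4}$, we therefore have $\Xi\lesssim\varepsilon_n$ for all pairs of cells.

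On this event, $(\psi^*(X_i,\cdot))_{i>n_1}$ has margin at least $D(\mathcal C,\mathcal C')-O(\varepsilon_n)$. The same is then true of the $\psi$ chosen in Step 3.

Suppose also that $G\in\hat{\mathcal G}$ and $\hat q_n\le q$. Then some $G'\in\mathcal G_q$ belongs to $\hat{\mathcal G}$. For the cells given by Lemma 4 and their function $\psi$,
$$
D(\mathcal C,\mathcal C')-O(\varepsilon_n)\le L_\psi(G)-L_\psi(G')\le2t .
$$
Lemma 4 now gives $\Delta_q(G)\lesssim\varepsilon_n$. This contradicts $\Delta_q(G)\ge A_q\varepsilon_n$ when $A_q$ is large.

(c) For $q\ge2$, use the test $1\{\hat q_n>q\}$. For $q=1$, let $\sigma^2$ be the variance of $f_0$, and put
$$
\hat v=\inf_{\beta\in\Theta}\frac1n\sum_{i}(Y_i-\langle X_i,\beta\rangle)^2-\sigma^2 .
$$
Its population version is $v(G)=\int|\beta-\bar\beta|^2dG$, where $\bar\beta=\int\beta\,dG\in\Theta$. With $P_n$ denoting the empirical measure, expanding the square gives
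$$
|\hat v-v(G)|\le|(P_n-P)Y^2|+2R\|(P_n-P)Y\xi\|_K+R^2\|(P_n-P)(\xi\otimes\xi)\|_{HS}.
$$
The right side has mean $O(n^{-1/2})$, uniformly in $G$. Now $v(G)=0$ on $\mathcal G_1$, while Lemma 1(a) gives $\Delta_1(G)\lesssim\mu_2(G,\delta_{\bar\beta})\lesssim v(G)$. The test $1\{\hat v>(A/n)^{1/2}\}$ and Markov's inequality complete the proof. ∎

### A4. Proof of Corollary 1

The lower bound follows from $D\le2\mathcal R^{1/2}$.

For the upper bound, apply (A.3) with $g(u)=f_0(\cdot-u)$ in the space $L^2(dy/f_G(y|x))$. Since $f_G(y|x)\ge f_0(|y|+A(x))$ and $f_0$ is normal, the required derivatives of $g$ have norm $\exp\{O(1+A(x)^2)\}$ on $[-A(x),A(x)]$. By (A.4) and the Cauchy–Schwarz inequality,
$$
\mathcal R(G,G')\lesssim\{Ee^{c_1A(X)^2}\}^{1/2}\mu_{2q}(G,G')^2 , \tag{A.11}
$$
where $c_1$ depends only on $q$ and $f_0$.

In Lemma 4, the atoms of $G_3$ are within $3\eta+O(\sqrt\varepsilon)$ of $\Theta$ in the prediction norm. For the pair $(G,G_3)$ and small $\varepsilon$, we therefore have
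$$
A(X)\le R\|\xi\|_K+\max_{k\le q}|\langle X,b_k\rangle|,\qquad |b_k|\le4\eta .
$$
The first term is bounded. If $\eta$ is a sufficiently small constant, the expectation in (A.11) is bounded by the sub-Gaussian assumption. Thus Lemma 4 holds with the Hellinger distance to $\mathcal A_q$ on its left side, and the proof of Theorem 2(b) is unchanged. For part (c) with $q=1$, apply (A.11) to $G'=\delta_{\bar\beta}$, for which $A(X)$ is bounded. ∎

### A5. Proof of Theorem 3

Let $q^*=q^*(G)$. By Theorem 2(a) and the Borel–Cantelli lemma, $\hat q_n\le q^*$ eventually. This settles the case $q^*=1$.

If $q^*\ge2$, let $\mathcal P$ be the span of $q^*$ polynomials, each equal to one at a different atom of $G$ and zero at the others. Lemma 3 gives $\Delta_{q^*-1}(G)>0$. By Theorem 2(b) and the Borel–Cantelli lemma, $\hat q_n\ge q^*$ eventually. ∎

### A6. Proof of Theorem 4

Write $\varepsilon=\varepsilon_n$ and $E_1=E_\varepsilon$. Condition on the first part of the sample, on the event $\|\hat T-T\|\le\varepsilon$, whose probability tends to one. For large $n$, we have $q\le d\le d_0\asymp n^{1/(4r+1)}$. By (A.6), the covariance of $W$ has eigenvalues in $[1/2,3/2]$.

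Define $\gamma(\beta)=E(W\langle X,\beta\rangle)$. Then $\gamma(\beta)=\gamma(P_{E_1}\beta)$. The restriction of $\gamma$ to $E_1$ is a bijection onto $\mathbb R^d$, with $|\gamma(v)|\asymp|v|$.

For $a\in\mathbb R^d$, the conditional expectation of $\{a^\top(W+\mathrm iW')\}^m$ given $X$ is the monic Hermite polynomial of degree $m$ for the Gaussian variable $a^\top W$. It is orthogonal to $\langle X,\beta\rangle^j$ for $j<m$, and its inner product with $\langle X,\beta\rangle^m$ is $m!\{a^\top\gamma(\beta)\}^m$. The error is independent of $X$. Hence, conditionally on the earlier steps,
$$
E\hat\Sigma=\Sigma:=\int\gamma\gamma^\top dG,\qquad E\hat m_\alpha=\int(\hat V^\top\gamma)^\alpha dG .
$$

The following bounds are uniform in $G\in\mathcal G$. Since $\big\||W|^2-|W'|^2\big\|_{L^4}\lesssim\sqrt d$, Chebyshev's inequality gives
$$
\operatorname{tr}(\hat\Sigma-\Sigma)=O_p(\varepsilon),\qquad\hat m_\alpha-E\hat m_\alpha=O_p(n^{-1/2}).
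$$
For the operator norm, truncate $Y^2$ at $n^{1/4}$. All moments of $Y$ are bounded, so this changes $\hat\Sigma$ with probability $o(1)$ and changes its mean by $O(1/n)$. For a unit vector $a$ and $k\ge2$, a truncated summand of $a^\top\hat\Sigma a$ has $k$th absolute moment at most $c^kk!\,n^{(k-2)/4}$, for a constant $c$. Bernstein's inequality and a $1/4$-net of the sphere give
$$
\|\hat\Sigma-\Sigma\|=O_p\big\{(d_0/n)^{1/2}+d_0n^{-3/4}\big\}=O_p(\varepsilon),
$$
because $d_0\lesssim n^{1/3}$.

If $G\in\mathcal G_q$, then $\Sigma$ has rank at most $q$. The trace bound and Weyl's inequality give $\hat\tau=O_p(\varepsilon)$. For large $A_0$, rounding the law of $\hat V^\top\gamma$ to the grid gives $\hat\mu=O_p(n^{-1/2})$. Thus the type I error is at most $\zeta$ when $A_0$ and $n$ are large.

For any $G\in\mathcal G$,
$$
\hat\tau=\operatorname{tr}\{(I-\hat V\hat V^\top)\hat\Sigma\}=\int|\gamma-\hat V\hat V^\top\gamma|^2dG+O_p(\varepsilon).
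$$
Outside an event of probability at most $\zeta$, acceptance therefore has two consequences. The last integral is $O(\varepsilon)$. Also, the moments of $\hat V^\top\gamma$ up to degree $4q$ are within $O(\varepsilon)$ of those of a bounded probability measure $\nu$ carried by at most $q$ points.

Let $\theta\in E_1$ solve $\gamma(\theta)=\hat V\hat V^\top\gamma(\beta)$. It takes values in a $q$-dimensional space, and (A.6) gives $\int|\beta-\theta|^2dG=O(\varepsilon)$. Apply Lemma 2 with $b=\beta-\theta$ and $s=2q$, taking $G_0$ to be the image of $\nu$ under $u\mapsto(\gamma|_{E_1})^{-1}\hat Vu$. Lemma 1(a) then gives $\Delta_q(G)=O(\varepsilon)$, with a constant depending on $A_0$ and $\zeta$. Any larger $A$ proves the theorem. ∎
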